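# How Many Load Variables Does Online Service Migration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A service migration algorithm can observe its clients through load variables, each of which totals the traffic of a group of datacenters. We ask how well it can perform with only $k\ge2$ such variables. The algorithm knows the network and may redefine the groups, and its memory and running time are unrestricted. Let the network have $n$ datacenters, and let the service be as large as $D$ requests. For $D\ge C\log^2 n$, with $C$ an absolute constant, we determine the optimal deterministic competitive ratio of every network up to an absolute constant factor. The ratio is a measure of concentration of the network's metric. For $k=2$ it is, up to a constant factor, the worst average distortion of embedding the network into the line. It is constant on planar networks, $\Theta(\sqrt{m/\log k})$ on the $m$-dimensional hypercube for $k\le 2^m$, and $\Theta(1+\log n/\log k)$ in the worst case. For $D\ge C\log^3 n$, the worst-case randomized ratio against an oblivious adversary is $\Theta(1+\log n/\log(kD))$.

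**Index Terms**—Online service migration, page migration, competitive analysis, load variables, average distortion

## 1 Introduction

Moving a service closer to its clients saves network traffic, but the move generates traffic of its own. A host that weighs the two must first measure where the demand comes from. The Network Overhead Minimization (NOM) algorithm of Tziritas et al. [19] does so with *load variables*. It keeps one for every datacenter within $R$ hops of the host, and adds all other traffic to the variable of the boundary datacenter through which it arrives. The variables are cleared whenever their sum reaches a reset threshold.

Thus NOM partitions the datacenters into groups and sees only the volume of each group. The analysis in [19] takes $R$ to be the diameter, which gives every datacenter its own variable. The classical page migration algorithms also assume that the origin of every request is known.

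Grouping by hop count is only one way to spend a budget of counters. In this paper we ask what the best use of $k$ load variables achieves. The restriction concerns measurement: each request increments one of $k$ counters, or equivalently reports about $\log k$ bits. The difficulty is that an adversary can change the group of a request by displacing it slightly, at little cost to the offline algorithm. The groups must therefore be informative under small displacements, at all distance scales at once.

Our contributions are as follows.

(a) We define a parameter $\gamma_k(G)$ of the network $G$. The optimal deterministic ratio is $\Theta(\gamma_k(G))$ whenever $D\ge\lceil576\,\gamma_k(G)\ln n\rceil$, regardless of the range of the link weights. As $D\to\infty$, it lies between $\gamma_k(G)-1$ and $6\gamma_k(G)+2+o(1)$.

(b) Against an oblivious adversary, two load variables and randomization can simulate $K$ load variables. The ratio obtained is that of the simulated algorithm for service size $D/K\ge1$.

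(c) Over networks without a $K_h$ minor, the worst-case deterministic ratio is $\Theta(1+\log h/\log k)$ for $D\ge C\log^2n$. The worst-case randomized ratio is $\Theta(1+\log h/\log(kD))$ for $D\ge C\log^3n$. We also settle the deterministic ratio of hypercubes.

(d) For two variables on trees and $D\ge C\log n$, the largest reset threshold that allows a constant deterministic ratio has order $D/\log n$ in the worst case.

Section 2 reviews earlier work, and Section 3 fixes the model. Sections 4 and 5 present the algorithms, which Section 6 analyzes. Section 7 evaluates the ratios on families of networks, and Section 8 concludes.

## 2 Related Work

With one variable per datacenter, our problem is page migration. Ref. [7] gives 3-competitive algorithms for trees and uniform networks. On general networks, deterministic ratios of 7, 4.086 and 4 were obtained in [3], [5] and [6], respectively. Ref. [20] gives a randomized algorithm whose ratio tends to $(3+\sqrt5)/2$ as $D$ grows. All of them observe the origin of each request. Our phase structure and its final accounting follow the Move-To-Min algorithm of [3].

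The closest model is that of [19]. It reports a ratio of 3.8 on trees and sketches a randomized $O(\log n)$ extension to general networks. We do not use that analysis. Our work differs in treating the number of variables as the scarce resource, and in proving lower bounds for every way of forming the groups.

Other restrictions on information have been studied. Ref. [14] limits file migration to a window of recent requests. Ref. [17] considers one-dimensional convex optimization with switching costs and one gradient per step. Ref. [8] limits the number of distance queries used to find a median. In searching with lies [10], [16], all false answers have the same price. Here an answer costs the adversary its distance from the target, and this makes the geometry of the network decisive.

Average distortion was introduced by Rabinovich [15], who related it to concentration of measure. Its weighted form is used in [11] for vertex separators. To our knowledge, it has not previously been shown to determine the competitive ratio of a migration problem.

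We borrow several tools. The weight update is the multiplicative weights method [2]. The clustering in Lemma 6 adapts the coarsening argument of [4] to the padded decompositions of [9]. The guessing step in Section 5 is akin to the distributed simulation of samples in [1].

## 3 System Model and Problem Definition

The network is a connected graph $G=(V,E)$ with $n\ge2$ datacenters and positive link weights. It is known to the algorithm. Let $d$ be its shortest-path metric and $\Delta$ its diameter. We write $B(x,\rho)$ for a closed ball and $d(u,A)=\min_{a\in A}d(u,a)$. We also write $N_\rho(A)=\{u:d(u,A)\le\rho\}$. Logarithms are binary unless written $\ln$.

As in [19], services do not interact, so we consider a single one. Traffic consists of unit requests $r_1,r_2,\ldots\in V$. The service has size $D\ge1$, called $MC_j$ in [19], and starts at $x_0$. Divisible traffic corresponds to $D\to\infty$.

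A *grouping* is a partition of $V$ into at most $k$ nonempty groups, where $k\ge2$. Before request $t$, the algorithm chooses a host $x_t$ and a grouping $\mathcal A_t$. It then pays

$$D\,d(x_{t-1},x_t)+d(x_t,r_t). \tag{1}$$

It learns only which group $A_t\in\mathcal A_t$ contains $r_t$. In particular, it does not observe $d(x_t,r_t)$. The offline optimum OPT knows all requests and pays by the same rule.

An algorithm is *$c$-competitive* if its cost on every sequence is at most $c\cdot\mathrm{OPT}+\beta$, where $\beta$ does not depend on the sequence. For randomized algorithms we take the expected cost on each fixed sequence, so the adversary is oblivious. An algorithm has *reset threshold* $RT$ if it changes its grouping only after every $RT$ requests.

For a probability distribution $p$ on $V$, define its *spread* and its *separation* by

$$\mathrm{spr}(p)=\min_{x\in V}\mathbb E_{u\sim p}\,d(u,x),\qquad \mathrm{sep}_k(p)=\max_{\mathcal A}\min_{A\in\mathcal A}\mathbb E_{u\sim p}\,d(u,A), \tag{2}$$

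where $\mathcal A$ ranges over groupings. The spread is the cost of the best host for traffic distributed as $p$. The separation is the cost of displacing that traffic into a single group, under the grouping that makes this hardest. Let

$$\gamma_k(G)=\sup_p\frac{\mathrm{spr}(p)}{\mathrm{sep}_k(p)}, \tag{3}$$

where $p$ ranges over distributions that are not point masses.

Some group contains the best host, so $\gamma_k(G)\ge1$. Lemma 6 shows that $\gamma_k(G)=O(\log n)$. These definitions apply to any finite metric space. We abbreviate $\gamma_k(G)$ to $\gamma$.

## 4 Separate-and-Move Algorithm

The Separate-and-Move (SAM) algorithm works in phases. During a phase it accumulates, for every $u\in V$, the quantity

$$S(u)=\sum_{t}d(u,A_t)\ \le\ \sum_t d(u,r_t). \tag{4}$$

This can be computed from the load variables, and it bounds from below the cost of serving the phase from $u$.

SAM tries to make $S(u)+S(v)$ proportional to $d(u,v)$ for *every pair* of datacenters. Two distant datacenters then cannot both look cheap. For a pair $e=\{u,v\}$ with $u\ne v$, define the *gain* of a group $A$ as

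$$g_A(e)=\min\left\{1,\ \frac{d(u,A)+d(v,A)}{d(u,v)}\right\}. \tag{5}$$

Each pair is measured at its own scale, so the range of the link weights will not enter the bound.

Put $T=\lceil576\,\gamma\ln n\rceil$ and assume $D\ge T$. A phase consists of $T$ batches of $RT=\lfloor D/T\rfloor$ requests. Its length $L=T\cdot RT$ satisfies $D/2\le L\le D$. Fig. 1 gives the pseudocode.

```
1: w(e) = 1 for all pairs e;  S(u) = 0 for all u
2: repeat T times
3:    choose a grouping that maximizes the minimum,
         over its groups A, of  sum_e w(e) g_A(e)
4:    reset the load variables and serve RT requests;
         let load(A) be the number that came from group A
5:    for all pairs e:
         w(e) = w(e) * exp( - sum_A load(A) g_A(e) / RT )
6:    for all u:  S(u) = S(u) + sum_A load(A) d(u,A)
7: end repeat
8: migrate to a datacenter that minimizes S
```

Fig. 1. One phase of SAM. We make no claim about the running time of line 3.

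## 5 Adapting an Algorithm to Two Load Variables

Randomization can replace load variables by time. Let ALG use $K$ variables and be designed for service size $D/K$. Its *sampled version* keeps the real service wherever ALG keeps its own.

Number the current groups of ALG from 1 to $K$, adding empty groups if necessary. Before each request, draw $j\in\{1,\ldots,K\}$ uniformly and independently. Use one variable for group $j$ and one for its complement.

If the request comes from group $j$, call it *marked* and report that group to ALG. ALG then chooses its next host and grouping. Unmarked requests are served but not reported.

## 6 Competitive Analysis

Lemma 1 shows that a useful grouping exists for all weights on the pairs. Lemma 2 deduces that SAM ends each phase at an approximate median of the requests. Lemma 3 is the matching lower bound. We then treat the sampled version and the reset threshold.

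### 6.1 The Optimal Deterministic Ratio

**Lemma 1.** *For every probability distribution $q$ on pairs, there is a grouping in which every group $A$ satisfies $\mathbb E_{e\sim q}\,g_A(e)\ge\delta$, where $\delta=1/(72\gamma)$.*

**Proof.** Say that a pair lies in a ball if both its endpoints do. Let $s$ be the least radius such that the pairs in some ball $B(c,s)$ have mass at least $1/3$. Then $s>0$. Call the pairs in $B(c,4s)$ *inner*, and let $\mu$ be their mass.

*Case 1: $\mu\le2/3$.* Use the groups $I=B(c,2s)$ and $O=V\setminus I$.

A pair in $B(c,s)$ has length at most $2s$, and both its endpoints are farther than $s$ from $O$. Its gain for $O$ is therefore 1, so $\mathbb E\,g_O\ge1/3$.

Now take a pair $\{u,v\}$ that is not inner, with $d(c,u)\ge d(c,v)$. Then $d(c,u)>4s$. Hence $d(u,I)\ge d(c,u)/2$, while $d(u,v)\le2d(c,u)$. Its gain for $I$ is at least $1/4$, so $\mathbb E\,g_I\ge1/12$.

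*Case 2: $\mu>2/3$.* Draw a pair from $q$ conditioned on being inner, and let $p$ be the distribution of a uniformly chosen endpoint.

Fix $y\in V$. By the minimality of $s$, the pairs with both endpoints at distance less than $s$ from $y$ have mass below $1/3$. So inner pairs of mass at least $1/3$ have an endpoint at distance at least $s$ from $y$. This gives $2\mu\,\mathrm{spr}(p)\ge s/3$. By Eq. (3), there is a grouping in which every group $A$ satisfies

$$\sum_{\{u,v\}\text{ inner}}q(\{u,v\})\,\bigl(d(u,A)+d(v,A)\bigr)\ \ge\ \frac{s}{3\gamma}. \tag{6}$$

Inner pairs have length at most $8s$. If $d(c,A)\ge8s$, each of them has gain 1, and $\mathbb E\,g_A\ge2/3$.

Otherwise $d(u,A)+d(v,A)\le24s$ for every inner pair. Its gain is then at least $(d(u,A)+d(v,A))/(24s)$, and Eq. (6) gives $\mathbb E\,g_A\ge1/(72\gamma)$. □

**Lemma 2.** *Let $y$ be the host chosen by SAM at the end of a phase, and let $\kappa=576\gamma$. For every $u\in V$,*

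$$d(y,u)\le\frac{\kappa}{L}\sum_{t\text{ in the phase}}d(u,r_t). \tag{7}$$

**Proof.** Let $\bar g_j(e)\in[0,1]$ be the average gain of $e$ over the requests of batch $j$. Apply Lemma 1 to the normalized weights at the start of that batch. It shows that the weighted mean of $\bar g_j$ is at least $\delta$.

Since $\exp(-z)\le1-z/2$ on $[0,1]$, each batch multiplies the total weight by at most $1-\delta/2$. Comparing the final weight of one pair with the total gives

$$\exp\Bigl(-\sum_j\bar g_j(e)\Bigr)\le n^2\exp(-\delta T/2).$$

As $T\ge8\ln n/\delta$, it follows that $\sum_j\bar g_j(e)\ge\delta T/4$. By Eq. (5), all $u,v$ therefore satisfy

$$S(u)+S(v)\ge\frac{\delta L}{4}\,d(u,v).$$

Take $v=y$, and use $S(y)\le S(u)$ and Eq. (4). □

**Lemma 3.** *For every $D\ge1$, every deterministic algorithm with $k$ load variables has ratio at least $\gamma-1$.*

**Proof.** Fix a distribution $p$ that is not a point mass. At step $t$, the adversary reports a group $A_t\in\mathcal A_t$ with $\mathbb E_{u\sim p}\,d(u,A_t)\le\mathrm{sep}_k(p)$. Such a group exists by Eq. (2). These reports determine the hosts $x_1,\ldots,x_M$ for any length $M$.

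For each $u\in V$, let $\sigma^u$ be the sequence whose $t$th request is a point of $A_t$ nearest to $u$. All these sequences produce the same reports, and hence the same hosts.

Draw $u$ from $p$. By the triangle inequality, the expected cost of the algorithm on $\sigma^u$ is at least

$$\sum_t\mathbb E\bigl[d(x_t,u)-d(u,A_t)\bigr]\ \ge\ M\bigl(\mathrm{spr}(p)-\mathrm{sep}_k(p)\bigr).$$

Moving to $u$ and staying there costs at most $D\Delta+M\,\mathrm{sep}_k(p)$ in expectation. Let $M\to\infty$ and take the supremum over $p$. □

**Theorem 1.** *On every network, every deterministic algorithm with $k$ load variables has ratio at least $\max\{1,\gamma-1\}\ge\gamma/2$. If $D\ge\lceil576\,\gamma\ln n\rceil$, then SAM is $(3456\gamma+2)$-competitive.*

**Proof.** The lower bound follows from Lemma 3.

For the upper bound, let $y_i$ be the host chosen by SAM at the end of phase $i$. Let $o_i$ be the host of OPT at the last request of that phase, and put $y_0=o_0=x_0$. Write $\mathrm{OPT}_i$ for the cost of OPT in phase $i$.

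Throughout the phase, the distance from OPT's host to either $o_{i-1}$ or $o_i$ is at most the total distance it travels in the phase. Since $L\le D$,

$$\sum_{t\text{ in phase }i}d(o,r_t)\le\mathrm{OPT}_i\qquad\text{for }o\in\{o_{i-1},o_i\}.$$

Lemma 2 thus gives $d(y_i,o_i)\le\kappa\,\mathrm{OPT}_i/L$. The cost of SAM in the phase, including its closing migration, is

$$\sum_td(y_{i-1},r_t)+D\,d(y_{i-1},y_i)\ \le\ 2D\,d(y_{i-1},o_{i-1})+D\,d(y_i,o_i)+2\,\mathrm{OPT}_i.$$

An incomplete last phase costs at most $D\Delta$. Summing over the phases,

$$\mathrm{SAM}\le(3\kappa D/L+2)\,\mathrm{OPT}+D\Delta. \tag{8}$$

Finally, $D/L\le2$. □

The constant is much smaller for divisible traffic.

**Corollary 1.** *For fixed $G$ and $k$, the optimal deterministic ratio is at most $6\gamma+2+o(1)$ as $D\to\infty$.*

**Proof.** Remove the cap at 1 from Eq. (5). The gains then lie in $[0,\Gamma]$ for some $\Gamma$ depending only on $G$.

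Given $q$, assign to each $u$ the mass $\tilde p(u)=\sum_{v\ne u} q(\{u,v\})/d(u,v)$. The triangle inequality gives $\sum_u\tilde p(u)d(u,x)\ge1$ for every $x$. By Eq. (3), some grouping has

$$\mathbb E\,g_A=\sum_u\tilde p(u)d(u,A)\ge1/\gamma$$

for all its groups $A$.

Update the weights by the factors $\exp(-\eta\bar g_j/\Gamma)$, for a parameter $\eta>0$. We have $\exp(-\eta z)\le1-(1-\exp(-\eta))z$ on $[0,1]$. The argument of Lemma 2 therefore shows that every pair has average gain at least

$$\frac{1-\exp(-\eta)}{\eta\gamma}-\frac{2\Gamma\ln n}{\eta T}.$$

For any $\varepsilon\in(0,1)$, this exceeds $(1-\varepsilon)/\gamma$ when $\eta$ is small and $T$ is large. Then Eq. (7) holds with $\kappa=2\gamma/(1-\varepsilon)$. For fixed $T$ we have $D/L\to1$, and Eq. (8) completes the proof. □

### 6.2 The Ratio of the Sampled Version

**Theorem 2.** *Let $D\ge K$. Suppose ALG, deterministic or randomized, uses $K$ load variables and is $c$-competitive on $G$ for service size $D/K$. Then its sampled version uses two load variables and is $c$-competitive on $G$ for service size $D$.*

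**Proof.** Fix a request sequence. Given the past and the coins of ALG, exactly one value of $j$ marks the next request. Hence requests are marked independently with probability $1/K$, and the marks are independent of the coins of ALG.

The host $x_t$ does not depend on whether request $t$ is marked. So the expected cost of serving all requests is $K$ times the expected cost of serving the marked ones. Each migration also costs $K$ times what ALG pays for it. The expected real cost is thus at most $K$ times the expected cost of ALG on the marked subsequence, plus $D\Delta$ for a final migration.

Now serve the marked subsequence from the hosts that OPT uses at the marked times. With service size $D/K$, this costs at most $\mathrm{OPT}/K$ in expectation. Conditioning on the marks and applying the guarantee of ALG proves the claim. □

For example, take $K=n$ and the algorithm of [20] for size $\lfloor D/n\rfloor$. Two load variables then give ratio $(3+\sqrt5)/2+o(1)$ on every network as $D/n\to\infty$. Lemma 3, in contrast, holds however large $D$ is.

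### 6.3 The Reset Threshold

**Theorem 3.** *On a star with $N\ge2$ leaves and unit weights, every deterministic algorithm with $k$ load variables and reset threshold $RT$ has ratio at least $RT\lfloor\log_k(N/2)\rfloor/(2D)$.*

**Proof.** Let $j=\lfloor\log_k(N/2)\rfloor$, and play rounds of $j$ batches. At the start of a round, all leaves are candidates. Throughout each batch, the adversary reports a group containing the most candidates, and it discards the other candidates.

At least two leaves $u,v$ survive the round. Placing all its requests at $u$, or all at $v$, produces the same reports. Since $d(x,u)+d(x,v)\ge2$ for every host $x$, one of the two choices costs the algorithm at least $j\cdot RT$. The offline algorithm pays at most $2D$ per round. □

On trees, $\gamma_2=O(1)$ by Lemma 6 below. So for $D\ge C\log n$, SAM has constant ratio with two variables and $RT=\Theta(D/\log n)$. Theorem 3 shows that no larger order of threshold works on all trees. Taking $RT=1$ also shows that Theorem 1 needs some lower bound on $D$.

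## 7 Evaluation on Network Families

We now estimate $\gamma_k$. Below, $u$ and $v$ are independent samples from $p$. We use throughout that

$$\mathrm{spr}(p)\le\mathbb E\,d(u,v)\le2\,\mathrm{spr}(p).$$

### 7.1 Two Variables and Embeddings into the Line

The worst average distortion of $G$ into the line is

$$\alpha(G)=\sup_p\frac{\mathbb E\,d(u,v)}{\max_f\mathbb E\,|f(u)-f(v)|},$$

where $f$ ranges over 1-Lipschitz real functions on $V$.

**Lemma 4.** *Every 1-Lipschitz $f$ with mean $\bar f$ satisfies*

$$\mathrm{sep}_2(p)\ \ge\ \mathbb E(\bar f-f)^+\ \ge\ \tfrac14\,\mathbb E|f(u)-f(v)|.$$

*Moreover, $\alpha(G)/2\le\gamma_2(G)\le4\alpha(G)$.*

**Proof.** Put $z=\mathbb E(\bar f-f)^+=\mathbb E(f-\bar f)^+$. Then $2z\le\mathbb E|f(u)-f(v)|\le4z$. If $z>0$, the groups $\{f\le\bar f\}$ and $\{f>\bar f\}$ are nonempty, and each has expected distance at least $z$ from $u$. This proves the first claim.

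Conversely, let $\{A,A'\}$ attain $\mathrm{sep}_2(p)$, and take $f=(d(\cdot,A)-d(\cdot,A'))/2$. The positive and negative parts of $f$ both have mean at least $\mathrm{sep}_2(p)/2$. Whatever the sign of $\bar f$, we get $z\ge\mathrm{sep}_2(p)/2$.

Hence $\max_f\mathbb E|f(u)-f(v)|$ lies between $\mathrm{sep}_2(p)$ and $4\,\mathrm{sep}_2(p)$, which proves the second claim. □

### 7.2 Minor-Free and General Networks

**Lemma 5.** *Let $s=\mathrm{spr}(p)>0$ and $0<\rho\le s/8$. Suppose the space is partitioned into clusters $Q$ of diameter at most $s/8$ such that*

$$\sum_Qp(N_\rho(Q))\le(k+2)/3. \tag{9}$$

*Then $\mathrm{sep}_k(p)\ge\rho/12$.*

**Proof.** Suppose first that some ball $B$ of radius $s/4$ has mass at least $1/2$. The function $f=d(\cdot,B)$ has mean at least $3s/4$ and vanishes on $B$. Lemma 4 gives $\mathrm{sep}_k(p)\ge\mathrm{sep}_2(p)\ge3s/8$.

Otherwise, give each cluster $Q$ the size $p(N_\rho(Q))$. This is below $1/2$, because $N_\rho(Q)$ lies in a ball of radius $s/4$. Assign the clusters one by one to the currently lightest of $k$ groups. Considering the last cluster assigned to a group, its total size is at most

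$$\frac{k+2}{3k}+\Bigl(1-\frac1k\Bigr)\frac12=\frac56+\frac1{6k}\le\frac{11}{12}.$$

So for every nonempty group $A$, we have $d(u,A)>\rho$ with probability at least $1/12$. □

We use the following result of Conroy and Filtser [9, Theorem 2]. There are absolute constants $c_0>0$ and $\varepsilon_0\in(0,1]$ such that, for every weighted graph without a $K_h$ minor and every $\Lambda>0$, there is a random partition with two properties:

- every part has diameter at most $\Lambda$ in the metric $d$;
- for every $u$ and $0\le\varepsilon\le\varepsilon_0$, the ball $B(u,\varepsilon\Lambda)$ lies in one part with probability at least $h^{-c_0\varepsilon}$.

**Lemma 6.** *If $G$ has no $K_h$ minor, then $\gamma_k(G)=O(1+\log h/\log k)$. In particular, $\gamma_k(G)=O(1+\log n/\log k)$ for every network.*

**Proof.** Fix $p$ and put

$$\Lambda=\frac{\mathrm{spr}(p)}8,\qquad \varepsilon=\min\Bigl\{\varepsilon_0,\frac{\log k}{3c_0\log h}\Bigr\},\qquad \rho=\frac{\varepsilon\Lambda}2.$$

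Call $u$ *padded* if $B(u,2\rho)$ lies in one part. In the random partition, each $u$ is padded with probability at least $k^{-1/3}\ge3/(k+2)$.

We build clusters in rounds, starting with $U_1=V$. In round $i$, choose a partition whose set $Z_i$ of padded vertices in $U_i$ is nonempty and satisfies $p(Z_i)\ge3p(U_i)/(k+2)$. One exists by averaging. For each part $P$ meeting $Z_i$, form a cluster from the still unclustered vertices of $N_\rho(Z_i\cap P)$, if there are any. Put $U_{i+1}=U_i\setminus Z_i$, and stop when this set is empty.

The clusters partition $V$. Each lies within its part $P$, so it has diameter at most $\Lambda$.

If $u\notin U_i$, then $B(u,\rho)$ was fully clustered before round $i$ and meets no cluster of that round. If $u\in U_i$ and $B(u,\rho)$ meets the cluster formed in $P$, then $u$ is within $2\rho$ of a padded vertex of $P$. Hence $u\in P$, so this happens for at most one cluster of the round. Therefore

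$$\sum_Qp(N_\rho(Q))\le\sum_ip(U_i)\le\frac{k+2}3\sum_ip(Z_i)=\frac{k+2}3.$$

Lemma 5 now gives $\gamma_k(G)\le192/\varepsilon$. For general networks, take $h=n+1$. □

For the lower bounds we use cubic expanders [12]. There is a constant $\lambda<1$ such that, for every sufficiently large even $N$, some cubic graph $X_N$ on $N$ vertices has a lazy random walk matrix $W$ with all nontrivial eigenvalues in $[0,\lambda]$. Give its links unit weights. Its diameter is $O(\log N)$.

With $\pi$ the uniform distribution, every set $A$ and integer $\tau\ge0$ satisfy

$$\mathbb E_{u\sim\pi}\bigl(W^\tau(u,A)-\pi(A)\bigr)^2\le\lambda^{2\tau}\pi(A). \tag{10}$$

Put $\ell=\lfloor\log N\rfloor-4$. A ball of radius $\ell$ has fewer than $3\cdot2^\ell\le N/4$ vertices.

**Lemma 7.** *We have $\gamma_k(X_N)=\Omega(\log N/\log k)$.*

**Proof.** The bound on balls gives $\mathrm{spr}(\pi)\ge3\ell/4$. Every grouping has a group $A$ with $\pi(A)\ge1/k$.

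If $d(u,A)>\tau$, then $W^\tau(u,A)=0$. By Eq. (10), this event has probability at most $k\lambda^{2\tau}$. Hence

$$\mathbb E\,d(u,A)\le\sum_{\tau\ge0}\min\{1,k\lambda^{2\tau}\}=O(\log k).\qquad\square$$

**Lemma 8.** *If $D\ge\log N$, every randomized algorithm with $k$ load variables has ratio $\Omega(\log N/\log(kD))$ on $X_N$.*

**Proof.** Let $M=\lceil D\log N\rceil$. Let $\tau$ be the least integer with $M\lambda^\tau\sqrt k\le1/4$. Then $1\le\tau=O(\log(kD))$.

The input consists of independent epochs. In each, draw $u$ uniformly, and then draw $M$ independent requests from $W^\tau(u,\cdot)$. Moving to $u$ serves an epoch at cost at most $D\Delta+M\tau=O(M\tau)$.

Fix the algorithm's coins and all earlier epochs. Let $P_u$ be the law of the groups reported in the current epoch, given $u$. Let $P_*$ be their law when the requests are instead independent and uniform. Coupling the two processes step by step bounds their total variation distance:

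$$\mathrm{TV}(P_u,P_*)\le\frac12\sum_{t=1}^M\mathbb E_{P_*}\sum_{A\in\mathcal A_t}\bigl|W^\tau(u,A)-\pi(A)\bigr|.$$

Under $P_*$, the groupings do not depend on $u$. Average over $u$, and apply Eq. (10) together with $\sum_A\sqrt{\pi(A)}\le\sqrt k$. This gives

$$\mathbb E_u\,\mathrm{TV}(P_u,P_*)\le M\lambda^\tau\sqrt k/2\le1/8.$$

Under $P_*$, the host $x_t$ is also independent of $u$, so $d(x_t,u)>\ell$ with probability at least $3/4$. On the actual input, this probability is therefore at least $1/2$. Each request then costs at least $\ell/2-\tau$ in expectation.

Averaging over the coins and letting the number of epochs grow, the ratio is at least $(\ell/2-\tau)/O(\tau)$. This proves the claim when $\ell\ge4\tau$. Otherwise the claim follows because every ratio is at least 1. □

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Let $k\ge2$ and $5\le h\le n+1$. Consider the networks with at most $n$ datacenters and no $K_h$ minor. The worst optimal ratio among them, with $k$ load variables, is:*

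*(a) $\Theta(1+\log h/\log k)$ for deterministic algorithms, if $D\ge C\log^2n$;*

*(b) $\Theta(1+\log h/\log(kD))$ for randomized algorithms, if $D\ge C\log^3n$.*

*The case $h=n+1$ covers all networks with at most $n$ datacenters.*

**Proof.** The lower bounds are trivial for bounded $h$. Otherwise, let $N$ be the largest even number below $h$. Then $X_N$ belongs to the class, and Lemmas 3, 7 and 8 apply.

By Lemma 6, SAM has $T=O(\log^2n)$ for any number of variables. Theorem 1 and Lemma 6 thus give the upper bound in (a).

For (b), put $K=\max\{k,\lfloor D^{1/3}\rfloor\}$, so that $\log K=\Omega(\log(kD))$. If $K=k$, use SAM directly. Otherwise $D/K\ge C^{2/3}\log^2n$. For large $C$, SAM with $K$ variables and service size $D/K$ then has ratio $O(1+\log h/\log K)$. Apply Theorem 2. □

Planar networks have no $K_5$ minor, so two variables give a constant deterministic ratio on them.

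The lower bound also applies to the variables of [19], under any fixed routing. On a cubic graph there are fewer than $3\cdot2^R$ of them. Hence every deterministic algorithm that observes only these variables has ratio $\Omega(\log N/R)$ on $X_N$.

### 7.3 Hypercubes

**Theorem 5.** *On the hypercube $\{0,1\}^m$ with unit weights and $2\le k\le2^m$, we have $\gamma_k=\Theta(\sqrt{m/\log k})$. For $D\ge Cm^2$, this is also the order of the optimal deterministic ratio.*

**Proof.** The uniform distribution has spread $m/2$. Every grouping has a group $A$ of mass at least $1/k$. The function $f=d(\cdot,A)$ is 1-Lipschitz, so the bounded differences inequality [13] gives

$$1/k\le\Pr[f=0]\le\exp\bigl(-2(\mathbb Ef)^2/m\bigr).$$

Hence $\mathbb Ef\le\sqrt{m\ln k/2}$, and $\gamma_k\ge\sqrt{m/(2\ln k)}$.

For the upper bound, fix $p$ and let $b=\max\{1,\lfloor\log_5(k/3)\rfloor\}$. Then $b=\Theta(\log k)$ and $b\le m$. Split the coordinates into $b$ blocks of size at most $2m/b$. With independent uniform signs $\xi_i$, define

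$$F(u)_j=\sum_{i\text{ in block }j}\xi_iu_i.$$

The map $F$ is 1-Lipschitz into $\ell_1^b$. Suppose two vertices differ in $a$ coordinates of block $j$. By Khintchine's inequality [18], the $j$th coordinates of their images differ in expectation by at least $\sqrt{a/2}\ge\frac a2\sqrt{b/m}$. We can therefore fix the signs so that

$$\mathbb E\,\|F(u)-F(v)\|_1\ge\tfrac12\sqrt{b/m}\;\mathrm{spr}(p).$$

If $k<15$, then $b=1$ and Lemma 4 finishes the estimate.

Otherwise, consider the image of $p$ in the metric space $F(V)$. Its spread $s$ is at least $\frac14\sqrt{b/m}\,\mathrm{spr}(p)$. Put $\rho=s/16$, and choose a maximal set of centers in $F(V)$ at mutual distances greater than $\rho$. Assign each point to a nearest center. The resulting clusters have diameter at most $s/8$.

A ball of radius $\rho$ meets only clusters whose centers are within $2\rho$ of its own center. By comparing volumes, there are at most $5^b\le k/3$ of these. So Eq. (9) holds, and Lemma 5 gives a grouping of $F(V)$ with separation at least $s/192$.

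Since $F$ is 1-Lipschitz, the preimage of this grouping has at least the same separation in $V$. Thus $\gamma_k=O(\sqrt{m/b})$. The statement about the ratio follows from Theorem 1. □

## 8 Conclusions and Future Directions

We studied service migration when the host can count traffic from only $k$ groups of datacenters. For services of size at least $C\log^2n$, the parameter $\gamma_k(G)$ determines the optimal deterministic ratio of every network up to a constant factor. On worst-case networks, a constant deterministic ratio requires polynomially many variables, whereas two suffice on planar networks. For size at least $C\log^3n$, randomization has the same worst-case effect as multiplying the number of variables by $D$.

Three questions remain open: **(a)** the optimal ratio for smaller services, where Theorem 3 shows that $\gamma_k(G)$ is not the only obstacle; **(b)** a network-by-network characterization of the randomized ratio; and **(c)** whether SAM's guarantee can be obtained in polynomial time and with memory close to that of the $k$ counters.

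## References

[1] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[2] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[3] B. Awerbuch, Y. Bartal, and A. Fiat, "Competitive distributed file allocation," in *Proc. STOC*, 1993.

[4] B. Awerbuch and D. Peleg, "Sparse partitions," in *Proc. FOCS*, 1990.

[5] Y. Bartal, M. Charikar, and P. Indyk, "On page migration and other relaxed task systems," *Theor. Comput. Sci.*, vol. 268, 2001.

[6] M. Bienkowski, J. Byrka, and M. Mucha, "Dynamic beats fixed: On phase-based algorithms for file migration," arXiv:1609.00831.

[7] D. L. Black and D. D. Sleator, "Competitive algorithms for replication and migration problems," Tech. Rep. CMU-CS-89-201, 1989.

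[8] C.-L. Chang, "Metric 1-median selection: Query complexity vs. approximation ratio," arXiv:1509.05662.

[9] J. Conroy and A. Filtser, "How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs," arXiv:2504.00278.

[10] D. Dereniowski, S. Tiegel, P. Uznański, and D. Wolleb-Graf, "A framework for searching in graphs in the presence of errors," arXiv:1804.02075.

[11] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, 2008.

[12] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[14] M. Pacut, M. Parham, J. Rybicki, S. Schmid, J. Suomela, and A. Tereshchenko, "Temporal locality in online algorithms," arXiv:2102.09413.

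[15] Y. Rabinovich, "On average distortion of embedding metrics into the line," *Discrete Comput. Geom.*, vol. 39, no. 4, pp. 720–733, 2008.

[16] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. Syst. Sci.*, vol. 20, no. 3, pp. 396–404, 1980.

[17] H. Shah, P. Chandrasekhar, and R. Vaze, "Online convex optimization with switching cost with only one single gradient evaluation," arXiv:2507.04133.

[18] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[19] N. Tziritas, S. U. Khan, T. Loukopoulos, S. Lalis, C.-Z. Xu, K. Li, and A. Y. Zomaya, "Online inter-datacenter service migrations," *IEEE Trans. Cloud Comput.*, 2020, doi:10.1109/TCC.2017.2680439.

[20] J. Westbrook, "Randomized algorithms for multiprocessor page migration," *SIAM J. Comput.*, vol. 23, 1994.
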